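\documentclass[aps,amsmath,amssymb,12pt,tightenlines,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\T{{\rm T}}
\def\Var{\operatorname{Var}}
\def\Tr{\operatorname{Tr}}
\def\Corr{\operatorname{Corr}}
\def\diag{\operatorname{diag}}

\begin{document}

\title{Computational limits of unsupervised feature learning in a restricted Boltzmann machine with many hidden neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A restricted Boltzmann machine with one hidden neuron, $N$ visible neurons and binary synapses of strength $\beta/\sqrt N$ becomes learnable by message passing at $M=\beta^{-4}N$ examples. Replica calculations suggest that this critical data size does not depend on the number $P$ of hidden neurons. We study the fully binary machine for all $P\le N^{1-\epsilon}$ and all $\beta$. We prove that the critical data size is indeed unchanged, but that a second, computational threshold appears at $M\approx P^2$. Above both thresholds, a polynomial-time algorithm learns the features with the accuracy predicted for a single hidden neuron. Below the second, polynomials in the data of degree up to $N^{c}$ have vanishing correlation with the four-spin couplings that identify the features. At any fixed data density above the critical one, a hard phase for such learners therefore opens at $P\approx\sqrt N$. The lower bound rests on the expansion of an Ising four-spin correlation in pair correlations, together with a rigorous continuation to zero replicas. The same expansion gives a sharp low-degree bound for binary matrix factorization at every rank above the square-root scale, including extensive rank.
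\end{abstract}

\maketitle

\section{Introduction}

A learner who sees only unlabeled examples must find out which features generated them. The restricted Boltzmann machine (RBM) is a minimal model of this task and a component of deep networks~\cite{Hinton}. Such a learner is limited by both data and computing time. A theory of unsupervised learning should say how many examples are needed, and whether a fast algorithm needs more.

For one hidden neuron with binary synapses, Huang and Toyoizumi~\cite{HT} derived message passing equations, and Huang~\cite{Huang} computed the learning curve by the replica method. Learning starts at the data density $\alpha_c=\beta^{-4}$. The same curve has been proved for the corresponding rank-one problem with Gaussian noise~\cite{Miolane,MoV}. Barra, Genovese, Sollich and Tantari~\cite{Barra} proposed that the threshold does not depend on the number $P$ of independent features. Replica calculations confirm this for $P=2$~\cite{Hou} and for every fixed $P$~\cite{TTT}. Rigorous work covers training with fixed $P$~\cite{XKZ}, and the mutual information of a symmetric matrix model of slowly growing rank~\cite{BKR}.

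Much less is known about computation when $P$ is large. Learning an RBM is as hard as learning noisy sparse parities in the worst case~\cite{BKM}, which says nothing about random synapses. In matrix factorization of extensive rank, simulations indicate that binary factors are hard to recover~\cite{BCKO}, and Semerjian~\cite{Semerjian} analyzed polynomial estimators of degree at most three. The closest lower bounds we know are for independent component analysis, where Auddy and Yuan~\cite{AY} found a gap between linear and quadratic sample sizes, and for decomposition of tensors of order at least three~\cite{Wein}. Neither covers the RBM. Its discrete synapses give the learner extra information, and its hidden neurons are correlated through a partition function with no closed form. Moreover, above $\alpha_c$ the span of the features is easy to detect, so hardness cannot come from any resemblance of the data to pure noise.

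Here we locate both the statistical and the computational threshold for $P\le N^{1-\epsilon}$. The first stays at $M=\beta^{-4}N$. The second is at $M=P^2$, up to factors $N^{\epsilon}$. Above it we give a polynomial-time algorithm. Below it we prove that low-degree polynomials fail. These form the standard restricted model of efficient estimation~\cite{SchW}, and we make no unconditional claim about all algorithms. The main new ingredient is a link between low-degree estimation and the inverse Ising problem. When a four-spin correlation is expanded in pair correlations, every internal vertex has at least four legs, and this fact produces the exponent in $M\approx P^2$.

Section~\ref{model} defines the model and states the results. Section~\ref{hard} proves the lower bound, first for a simplified matrix model and then for the RBM. Section~\ref{easy} constructs the learners, and Sec.~\ref{conc} concludes. Supporting estimates are derived in the appendices.

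\section{Restricted Boltzmann machine learning with many hidden neurons and its phase diagram}
\label{model}

\subsection{The machine with binary synapses}

The features $\xi^1,\dots,\xi^P$ are independent and uniform in $\{\pm1\}^N$. They are the columns of the $N\times P$ matrix $X$. Put $b=\beta/\sqrt N$. The visible and hidden states $\sigma\in\{\pm1\}^N$ and $h\in\{\pm1\}^P$ have the law
\begin{equation}\label{rbm}
p(\sigma,h|X)=\frac{\exp(b\,\sigma^\T Xh)}{2^{N+P}(\cosh b)^{NP}\,Z(X)},
\end{equation}
so that $\E Z=1$. Brackets $\langle\cdot\rangle$ denote averages over independent draws from Eq.~(\ref{rbm}) at fixed $X$. The learner knows $\beta$ and $P$, and sees the visible parts $\sigma^1,\dots,\sigma^M$ of $M$ independent draws.

Throughout, $\beta>0$ and $\epsilon\in(0,1/2)$ are fixed, $N\to\infty$, and
\begin{equation}
1\le P\le N^{1-\epsilon}.
\end{equation}
The letter $c$ denotes positive constants that may change from line to line. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm. For matrices, $o(1)$ refers to the operator norm. An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $\exp(-N^c)$ for large $N$. A quantity is $o(1)$ w.o.p.\ if it is w.o.p.\ smaller than each fixed positive number.

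\subsection{Critical data size and efficient learning}

Let $F(s)=\int Dz\tanh(s+\sqrt s\,z)$, where $Dz$ is the standard Gaussian measure. Under the Nishimori condition, the saddle-point equations of Ref.~\cite{Huang} for one hidden neuron reduce to
\begin{equation}\label{rs}
q=F\bigl(\alpha\beta^2F(\beta^2q)\bigr).
\end{equation}
The function $F$ is increasing and strictly concave, with $F(0)=0$, $F'(0)=1$ and $F(\infty)=1$~\cite{DAM}. For $\alpha>\beta^{-4}$, Eq.~(\ref{rs}) therefore has a unique positive solution $q(\alpha)$, which attracts all positive initial values under iteration. It is continuous in $\alpha$ and tends to $q(\infty)=1$.

Features are defined only up to order and sign. For an estimate $\hat X\in[-1,1]^{N\times P}$, let ${\rm err}(\hat X)$ be the minimum of $\|\hat XS-X\|_F^2/(NP)$ over signed permutation matrices $S$.

\begin{theorem}\label{thm1}
Let $M/N\to\alpha\in(0,\infty]$.

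(a) If $\alpha<\beta^{-4}$, every orthogonal projector $\hat\Pi$ of rank at most $P$ computed from the data satisfies $\E\|\hat\Pi X\|_F^2=o(NP)$.

(b) If $\alpha>\beta^{-4}$, then for every $\delta>0$ there is a learner with ${\rm err}(\hat X)\le1-q(\alpha)+\delta$ with probability tending to one.

(c) If in addition $M\ge N^\epsilon P^2$, this is achieved by a randomized algorithm that runs in time polynomial in $N$.
\end{theorem}

\subsection{Low-degree learners and the hard phase}

The matrix $XX^\T$ does not change when the features are rotated into one another. The simplest quantities that detect such a rotation, and are invariant under relabeling and sign changes, are the four-spin couplings
\begin{equation}
T_{ijkl}=\frac1{\sqrt P}\sum_{\mu}\xi^\mu_i\xi^\mu_j\xi^\mu_k\xi^\mu_l .
\end{equation}
Put $T=T_{1234}$, so that $\E T^2=1$. Following Ref.~\cite{SchW}, define
\begin{equation}\label{corr}
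\Corr_D=\sup_{\deg f\le D}\frac{\E[Tf(\sigma^1,\dots,\sigma^M)]}{\|f\|_2}.
\end{equation}
The smallest mean square error for $T$ among polynomials of degree at most $D$ is $1-\Corr_D^2$.

Learning the features implies estimating these couplings. Indeed, suppose $\Tr(S^\T\hat X^\T X)\ge\delta NP$ and $\|X\|\le2\sqrt N$. Delete the singular values of $\hat X$ above $4\sqrt N/\delta$. This lowers the trace by at most $\delta NP/2$ and lengthens no column. The tensor $\sum_\mu(\hat\xi^\mu)^{\otimes4}$ built from the new columns has norm $O(N^2\sqrt P)$, and its inner product with $\sum_\mu(\xi^\mu)^{\otimes4}$ is at least $(\delta/2)^4N^4P$. The correlation of the two tensors is thus bounded away from zero.

\begin{theorem}\label{thm2}
(a) If $N+M\le N^{-\epsilon}P^2$ and $D\le N^{\epsilon/800}$, then $\Corr_D\le N^{-1/4}$ for all large $N$.

(b) If $M/N\to\alpha\in(\beta^{-4},\infty]$ and $M\ge N^\epsilon P^2$, then $\liminf\Corr_D>0$ for some $D=O(\ln^2N)$.
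\end{theorem}

For example, take $P=N^\kappa$ and a fixed finite $\alpha>\beta^{-4}$. The features can be learned for every $\kappa<1$. They can be learned in polynomial time for $\kappa<1/2$. For $1/2<\kappa<1$, low-degree learners fail, however large $\alpha$ and $\beta$ are.

\subsection{Statistics of a single example}

Put $\theta=bXh$ and $\tau=\tanh\theta$, taken entrywise. Given $h$, the visible neurons are independent with means $\tau_i$. The following facts are proved in Appendix~\ref{appA}.

\begin{lemma}\label{single}
There is a set $\mathcal E$, containing $X$ w.o.p., on which the following hold uniformly.

(i) $X^\T X/N=I+o(1)$, and $\sum_i\theta_i^2\tau_i^2=o(P)$ for every $h$.

(ii) $\langle hh^\T\rangle=I+o(1)$ and $\langle(\tau-\theta)(\tau-\theta)^\T\rangle=o(1)$. At fixed $X$, for $p\ge1$ and unit vectors $u$, we have $\|\theta_i\|_p\le cpN^{-\epsilon/2}$ and $\|u\cdot\sigma\|_p\le cp$.

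(iii) At fixed $X$, for every symmetric matrix $B$ with $\|B\|_F=1$,
\begin{equation}\label{var}
\begin{split}
\Var(\sigma^\T B\sigma)+2\sum_iB_{ii}^2={}&2+4b^2\|BX\|_F^2+2b^4\|X^\T BX\|_F^2\\
&-2b^4\sum_\mu(\xi^\mu\cdot B\xi^\mu)^2+o(1).
\end{split}
\end{equation}
\end{lemma}

\section{Small-correlation expansion and the hard phase}
\label{hard}

If $T-U$ is orthogonal to all polynomials of degree at most $D$ in the data, then $\Corr_D\le\|U\|_2$. The variable $U$ may depend on unobserved quantities. This dual approach is due to Wein~\cite{Wein} and Sohn and Wein~\cite{SoW}. Our task is to construct a small $U$.

\subsection{Four-spin correlations in terms of pair correlations}

Consider spins $z_u=\pm1$ on a finite set containing the four \emph{roots} $1,2,3,4$, with weight $\exp(\sum_{u<v}t_{uv}z_uz_v)$. Let $C_{uv}(t)$ be the pair correlations. For a loopless multigraph $\Gamma$ with edge multiplicities $\Gamma_{uv}$, write $C^\Gamma=\prod C_{uv}^{\Gamma_{uv}}$, $\Gamma!=\prod\Gamma_{uv}!$, and $e=e(\Gamma)$ for the number of edges.

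\begin{lemma}\label{skel}
For $t$ near zero, the correlation of $z_1z_2z_3z_4$ equals $\Phi(C(t))$ for a convergent series $\Phi(C)=\sum_\Gamma a_\Gamma C^\Gamma$. The coefficients depend neither on the ambient set of spins nor on the labels of the non-roots, and $|a_\Gamma|\le(ce)^{2e}$ with an absolute constant $c$. If $a_\Gamma\ne0$, every root has odd degree, and every other non-isolated vertex has degree at least four. In particular, there are at most $(e-2)/2$ such vertices.
\end{lemma}

This is a quantitative version of a familiar property of expansions in dressed correlations~\cite{DDM}. For the inverse Ising problem, such expansions were developed by Sessak and Monasson~\cite{SM}.

\begin{proof}
Let there be $k$ spins, and let $t$ be complex with $|t|\le\delta/k$. The normalized weight is $1+O(\delta)$ times the uniform one. The functions $z_uz_v$ are centered and orthonormal under the uniform law. Hence the Jacobian of $t\mapsto C(t)$, which is their covariance matrix, equals $I+O(\delta)$. For a small absolute $\delta$, the contraction principle gives a holomorphic inverse on $|C|<\delta/(2k)$. This defines $\Phi$, with $|\Phi|\le2$.

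Setting all $C_{uj}=0$ for one vertex $j$ corresponds to setting all $t_{uj}=0$. Thus $a_\Gamma$ can be computed using only the roots and the vertices of $\Gamma$. Cauchy's estimate on a polydisc of radius $ce^{-3/2}$ gives the bound on $a_\Gamma$. Flipping one spin shows that roots have odd degree and non-roots have even degree.

Fix a non-root $j$, and write $C=(C',w)$ with $w=(C_{uj})_u$. Then $t_{uj}=O(|w|)$. Summing over $z_j$ multiplies the weight of the other spins by
\[
2\cosh\sum_ut_{uj}z_u={\rm const}\cdot\exp\Bigl(\sum_{u<v}t_{uj}t_{vj}z_uz_v+O(|w|^4)\Bigr).
\]
Their law is therefore within $O(|w|^4)$ of a pairwise Ising model, whose pair correlations are $C'+O(|w|^4)$. It follows that $\Phi(C',w)=\Phi(C',0)+O(|w|^4)$, which excludes degree two at $j$.
\end{proof}

Let $\Phi_K$ be the part of $\Phi$ with $e\le K$. Given $P$ spin configurations $z^1,\dots,z^P$, define
\begin{equation}
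[\Gamma]=\frac1{(P)_e}\sum_{\mu}\ \prod_{\text{edges }l=\{u,v\}}z_u^{\mu(l)}z_v^{\mu(l)},\qquad(P)_e=\frac{P!}{(P-e)!},
\end{equation}
where $\mu$ runs over injective maps from the edges of $\Gamma$ to $\{1,\dots,P\}$. If the configurations are independent and have pair correlations $C$, the mean of $[\Gamma]$ is exactly $C^\Gamma$.

\subsection{A simplified model: binary matrix factorization}

In this subsection only, $z^1,\dots,z^P$ are independent and uniform in $\{\pm1\}^d$, with no upper bound on $P$. The learner sees $G=\sum_\mu z^\mu(z^\mu)^\T$ and estimates $T=P^{-1/2}\sum_\mu z_1^\mu z_2^\mu z_3^\mu z_4^\mu$. Define $\Corr_D$ as in Eq.~(\ref{corr}), with $f$ a polynomial in $G$.

\begin{theorem}\label{thm3}
If $P\ge d^{1/2+\epsilon}$ and $2\le D\le d^{\epsilon/22}$, then $\Corr_D^2=(3+o(1))/P$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Let $U=\sqrt P\sum_{e(\Gamma)\le D}a_\Gamma[\Gamma]$. Tilting by $\exp(\sum_{u<v}t_{uv}G_{uv})$ turns the $z^\mu$ into independent Ising configurations. The tilted mean of $T-U$ is $\sqrt P(\Phi-\Phi_D)(C(t))=O(|t|^{D+1})$. Differentiating at $t=0$ shows that $T-U$ is orthogonal to all polynomials of degree at most $D$ in $G$.

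Under the uniform law the $[\Gamma]$ are orthogonal, with $\|[\Gamma]\|_2^2=\Gamma!/(P)_e$. The terms with $e=2$ are the three pairings of the roots, each with coefficient one. By Lemma~\ref{skel}, at most $d^{(e-2)/2}(ce)^{2e}$ graphs with $e$ edges contribute. Therefore
\[
\|U\|_2^2\le\frac3{P-1}+\frac1P\sum_{e=3}^D(ce)^{7e}\Bigl(\frac{\sqrt d}P\Bigr)^{e-2}=\frac{3+o(1)}P,
\]
since $(ce)^{7e}\le(cD)^{21(e-2)}$. The polynomial $G_{12}G_{34}+G_{13}G_{24}+G_{14}G_{23}$ attains this value.
\end{proof}

Adding independent noise to $G$, or revealing only a block of it, cannot increase $\Corr_D$. The upper bound thus applies to symmetric and rectangular binary factorization at every signal-to-noise ratio, including the extensive-rank model of Ref.~\cite{BCKO}. The scale $\sqrt d$ is also the limit of the decomposition algorithm of Kueng and Tropp~\cite{KT}. Exactly noiseless discrete problems can yield to lattice methods~\cite{ZSWB}, so the evidence for hardness concerns the noisy versions.

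\subsection{The replicated machine}

We return to the RBM under the hypothesis of Theorem~\ref{thm2}(a), which implies $M\le N^2$. The pairs (feature, hidden activity) are no longer independent across $\mu$. Independence is restored by a positive number of replicas. Set
\[
\eta=\epsilon/200,\qquad Q=N^\eta,\qquad D=\lfloor Q^{1/4}\rfloor,\qquad K=\lceil10/\eta\rceil D .
\]
It suffices to treat this $D$.

Take $n$ examples, with visible parts $\Sigma=(\sigma_i^a)$. Use as vertices the $N$ visible sites and the $n$ examples, and put $z^\mu_i=\xi_i^\mu$ and $z^\mu_a=h^a_\mu$. Let $\nu_\Sigma$ be the Ising law with couplings $t_{ai}=b\sigma_i^a$. This is the posterior of the machine with one hidden neuron~\cite{Huang}. Let $m(\Sigma)$ be the uniform average of $\exp(b\sum_{a,i}\sigma_i^az_az_i)$ over $z$, divided by $(\cosh b)^{nN}$. Equation~(\ref{rbm}) gives, for every observable $A$,
\begin{equation}\label{rep}
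\E\bigl[Z^n\langle A\rangle\bigr]=2^{-nN}\sum_\Sigma m(\Sigma)^P\,\nu_\Sigma^{\otimes P}(A).
\end{equation}
Call $\Sigma$ \emph{regular} if $|\sigma^a\cdot\sigma^{a'}|\le Q\sqrt N$ for all $a\ne a'$. The next lemma is proved in Appendix~\ref{appB}.

\begin{lemma}\label{Zlem}
For integers $0\le n\le Q^3$, we have $\E Z^n\le1+N^{-\epsilon/2}$, and irregular $\Sigma$ have total weight at most $e^{-Q}$ in Eq.~(\ref{rep}). The event $\mathcal G=\{|\ln Z|\le Q^{-2}\}$ fails with probability at most $4e^{-Q/2}$.
\end{lemma}

For a set $S$ of examples, let $u_S=\sqrt P\sum a_\Gamma[\Gamma]$, summed over graphs with at most $K$ edges whose non-isolated example vertices are exactly $S$. This is a symmetric function of $(h^a)_{a\in S}$ that also depends on $X$. It vanishes for $|S|>K$, and crudely $|u_S|\le N^{3K}$.

\begin{lemma}\label{diagram}
Let $n\le Q$, let $\Sigma$ be regular, and let $C$ be the pair correlations of $\nu_\Sigma$. Then, for $|S|=s$,
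\begin{equation}\label{two}
|\nu_\Sigma(z_1z_2z_3z_4)-\Phi_K(C)|\le2Q^{-K},\qquad
\nu_\Sigma^{\otimes P}(u_S^2)\le\frac{4Q^{52}}{P\,(QM)^s}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Correlations.} Multiply the couplings by a complex number $\zeta$ with $|\zeta|\le Q$. The field on site $i$ is $w_i=\zeta b\sum_a\sigma_i^az_a=O(Q^2/\sqrt N)$. By regularity,
\[
\sum_i\ln\cosh w_i=\zeta^2\beta^2n/2+O(Q^5/\sqrt N).
\]
After summing over the sites, the normalized weight of $(z_a)$ is therefore $2^{-n}(1+O(Q^5/\sqrt N))$. All correlations are holomorphic in $\zeta$, the correlation of the four roots has modulus at most one, and
\begin{equation}\label{Cbound}
|C_{aa'}|,\ |C_{ai}|\le Q^6N^{-1/2},\qquad|C_{ij}|\le Q^6N^{-1}.
\end{equation}

\emph{Second moments.} Let $\zeta=1$. Given $(z_a)$, the site spins are independent, and the conditional mean $\bar z$ of the whole configuration satisfies $|\bar z|^2\le n+\beta^2n^2$. Expanding around $\bar z$ bounds the conditional second moment of $\sum_{u<v}B_{uv}z_uz_v$ by $(1+|\bar z|^2)^2\sum B_{uv}^2$. Thus the centered vector $y=(z_uz_v-C_{uv})_{u<v}$ has covariance at most $(Q^6/2)I$.

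Let $\Phi_S$ be the part of $\Phi_K$ that defines $u_S$. Writing each edge factor as $C_{uv}+y_{uv}$ gives
\[
\frac{u_S}{\sqrt P}=\sum_{j\le K}\frac1{(P)_j}\sum_{\mu_1<\dots<\mu_j}\nabla^j\Phi_S(C)[y^{\mu_1},\dots,y^{\mu_j}].
\]
The summands are orthogonal, and $(P)_j\ge(P/2)^j$. Hence, summing over multigraphs $\Delta$,
\begin{equation}\label{l2}
\nu_\Sigma^{\otimes P}(u_S^2)\le P\sum_\Delta(Q^6/P)^{e(\Delta)}\bigl(\partial^\Delta\Phi_S(C)\bigr)^2 .
\end{equation}

\emph{Power counting.} A term of $\partial^\Delta\Phi_S$ is a graph $\Gamma$ in which the edges of $\Delta$ are marked. Replace its non-root sites by numbered placeholders, and call the result a pattern. There are at most $Q^{3e}$ patterns with $e$ edges. Suppose $v_1$ placeholders touch a marked edge and $v_0$ do not. The pattern yields at most $N^{v_1}$ graphs $\Delta$, and each of them at most $e!N^{v_0}$ times. Also $|a_\Gamma|\le Q^{2e}$, and differentiation gives a factor at most $e!\le Q^e$. By Eq.~(\ref{Cbound}) and the triangle inequality in $\ell^2$, the pattern contributes at most $Q^{10e}\omega$ to the square root of the sum in Eq.~(\ref{l2}), where
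\[
\omega=N^{v_0+v_1/2}\prod_{l}\omega_l .
\]
Here $\omega_l=P^{-1/2}$ for a marked edge, $\omega_l=N^{-1}$ for an unmarked edge between two sites, and $\omega_l=N^{-1/2}$ otherwise.

Assign the factor $(P/N^2)^{1/4}$ to each end of an unmarked edge that lies at a site, and $P^{-1/4}$ to every other end of an edge. The two factors of an edge have product at least $\omega_l$, and every factor is at most $P^{-1/4}$. For a vertex of degree $k\ge4$, our hypotheses give
\begin{align*}
N(P/N^2)^{k/4}&\le N^{-\epsilon k/8}&&\text{(placeholder with no marked edge)},\\
N^{1/2}P^{-k/4}&\le N^{-\epsilon k/8}&&\text{(other placeholder)},\\
M^{1/2}P^{-k/4}&\le N^{-\epsilon k/8}&&\text{(example)}.
\end{align*}
A root of degree $k\ge1$ gives at most $P^{-1/4}N^{-\epsilon(k-1)/8}$. The degrees sum to $2e$, so $\omega\le M^{-s/2}P^{-1}N^{-\epsilon(e-2)/4}$. Since $N^{\epsilon/4}=Q^{50}$, all patterns with $e$ edges together contribute at most
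\[
M^{-s/2}P^{-1}Q^{26}Q^{-37(e-2)}.
\]
Summing over $e\ge2+2s$ proves the second bound in Eq.~(\ref{two}).

\emph{Truncation.} The same count with no marked edges, taken over all $S$, gives $|\Phi_K(C(\zeta))|\le2Q^{26}/P\le1$ for $|\zeta|\le Q$. The correlation of the four roots minus $\Phi_K(C(\zeta))$ is thus bounded by two on this disc. By Lemma~\ref{skel}, it has a zero of order greater than $K$ at the origin. The Schwarz lemma at $\zeta=1$ proves the first bound.
\end{proof}

\subsection{Continuation to zero replicas}

We now prove Theorem~\ref{thm2}(a). Let $u_S^{(j)}$ be obtained from $u_{S\cup J}$, where $J$ consists of $j$ further examples, by averaging those examples at fixed $X$. Define
\begin{equation}\label{cert}
U=\sum_{S\subseteq\{1,\dots,M\}}\ \sum_{j\le K}\binom{-M}{j}u_S^{(j)}.
\end{equation}
Formally, this adds $-M$ unobserved examples to the $M$ real ones. For a set $A$ of $k$ examples, Vandermonde's identity gives
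\begin{equation}\label{cond}
\E\bigl[U\,\big|\,X,(\sigma^a,h^a)_{a\in A}\bigr]=\sum_{S\subseteq A}\sum_j\binom{-k}ju_S^{(j)}.
\end{equation}

\emph{The norm of $U$.} Apply Eq.~(\ref{rep}) with $n=s=|S|$. On $\mathcal G$ we have $Z^s\ge1/2$. The complement of $\mathcal G$ and the irregular $\Sigma$ contribute at most $cN^{6K}e^{-Q/2}$, which is negligible because $K\ln N=o(Q)$. Lemma~\ref{diagram} therefore gives
\[
\|u_S\|_2\le cQ^{26}P^{-1/2}(QM)^{-s/2}.
\]
At fixed $X$ the examples are independent, so $U$ has an orthogonal Hoeffding decomposition over sets $A$ of examples. By Eq.~(\ref{cond}), the component on $A$ is an orthogonal projection of $\sum_j\binom{-k}ju_A^{(j)}$. There are at most $M^k$ sets of size $k$, averaging does not increase the norm, and $|\binom{-k}j|\le2^{k+j}$. Hence
\begin{equation}\label{Unorm}
\|U\|_2\le cQ^{26}P^{-1/2}\sum_{s\ge0}(s+1)2^sQ^{-s/2}\le\tfrac12N^{-1/4},
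\end{equation}
where we used $\sqrt P\ge N^{1/4}Q^{50}$.

\emph{Orthogonality.} Let $\chi$ be a monomial of degree at most $D$ in the data. It involves a set $A$ of $k\le D$ examples. Define
\[
\psi(n)=\Bigl\langle\Bigl(T-\sum_{S\subseteq A}\sum_j\binom{n-k}ju_S^{(j)}\Bigr)\chi\Bigr\rangle .
\]
For each $X$, this is a polynomial in $n$ of degree at most $K$, and $|\psi(n)|\le N^{4K}$ for $0\le n\le Q$. By Eq.~(\ref{cond}), $\E\psi(0)=\E[(T-U)\chi]$.

For integers $n$ with $k\le n\le Q$, we have $\psi(n)=\langle(T-\sum_Su_S)\chi\rangle$, where $S$ runs over all subsets of $n$ examples containing those of $A$. The mean of $T-\sum_Su_S$ under $\nu_\Sigma^{\otimes P}$ is $\sqrt P\,[\nu_\Sigma(z_1z_2z_3z_4)-\Phi_K(C)]$. Equation~(\ref{rep}) and Lemmas~\ref{Zlem} and~\ref{diagram} give
\begin{equation}\label{posn}
|\E[Z^n\psi(n)]|\le5\sqrt P\,Q^{-K},\qquad k\le n\le Q .
\end{equation}

To reach $n=0$, put $L=(2+\lceil4/\eta\rceil)K$, so that $DL\le Q$. Let $\nabla_D\psi(n)=\psi(n+D)-\psi(n)$. The product rule for finite differences reads
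\[
\sum_{j=0}^L(-1)^{L-j}\binom LjZ^{Dj}\psi(Dj)=\sum_{i=0}^K\binom Li(Z^D-1)^{L-i}Z^{Di}\,\nabla_D^i\psi(0).
\]
On $\mathcal G$ we have $|Z^D-1|\le1/Q$, so the right side has modulus at most $8^LQ^{K-L}N^{4K}\le8^LQ^{-K}$. Off $\mathcal G$, the Cauchy--Schwarz inequality and Lemma~\ref{Zlem} bound the mean modulus of the left side by $c\,2^LN^{4K}e^{-Q/4}$. Equation~(\ref{posn}) controls every term with $j\ge1$. Since $L/K$ is a constant, we obtain
\begin{equation}\label{orth}
|\E[(T-U)\chi]|\le9^L\sqrt P\,Q^{-K}\le Q^{-K/2}\le N^{-5D}.
\end{equation}

\emph{From monomials to polynomials.} Let $f$ be multilinear of degree at most $D$. By Lemma~\ref{single}(ii), $\max_{a,i}|\tau_i^a|\le1/2$ w.o.p. We can thus fix a realization of $X$ and the hidden states with this property, for which the conditional second moment of $f$ is at most $2\|f\|_2^2$. Under this conditioning, products of at most $D$ distinct variables $\sigma_i^a-\tau_i^a$ are orthogonal, with squared norms at least $2^{-D}$. Expand $f$ in these products, and then expand back into monomials. The absolute values of the coefficients of $f$ sum to at most
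\[
2\cdot4^D(MN+1)^{D/2}\|f\|_2\le N^{2D}\|f\|_2 .
\]
Equations~(\ref{Unorm}) and~(\ref{orth}) now give $\E[Tf]\le(\frac12N^{-1/4}+N^{-3D})\|f\|_2$. This proves Theorem~\ref{thm2}(a).

\section{Learning by spectral separation and message passing}
\label{easy}

Assume $\alpha>\beta^{-4}$. Discarding examples if necessary, assume $M\le N^3$. Fix a finite $\alpha_1\in(\beta^{-4},\alpha)$ and let $M_1=\lfloor\alpha_1N\rfloor$. The first $M_1$ examples are used to estimate the span of the features and to run message passing. The remaining $M_2\ge cM$ examples are used to separate the features within that span.

\subsection{The principal subspace}

Let $Y$ and $H$ have rows $\sigma^a/\sqrt N$ and $h^a$, for $a\le M_1$. Put
\[
\ell=(\beta+\beta^{-1})(\alpha_1\beta+\beta^{-1})>(1+\sqrt{\alpha_1})^2,\qquad\rho=\frac{\alpha_1\beta^4-1}{\alpha_1\beta^4+\beta^2}.
\]
The following lemma is proved in Appendix~\ref{appC}.

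\begin{lemma}\label{pca}
There is a matrix $W$ of independent uniform entries $\pm N^{-1/2}$, independent of $(X,H)$, such that w.o.p.
\begin{equation}\label{spike}
H^\T H/M_1=I+o(1),\qquad Y=W+\frac\beta NHX^\T+o(1).
\end{equation}
Moreover, w.o.p.\ the top $P$ eigenvalues of $Y^\T Y$ are $\ell+o(1)$, the others are at most $(1+\sqrt{\alpha_1})^2+o(1)$, and the projector $\Pi$ on the top $P$ eigenvectors satisfies $X^\T\Pi X/N=\rho I+o(1)$.
\end{lemma}

Write $\Pi=VV^\T$, where $V$ has $P$ orthonormal columns. Then $V^\T X/\sqrt N=\sqrt\rho\,O+o(1)$ for an orthogonal matrix $O$, whose columns $o_\mu$ are unknown to the learner.

\subsection{Separating the features}

Let $\lambda=\beta^2\rho$. For a symmetric $P\times P$ matrix $A$, put $B=VAV^\T$ and
\begin{equation}\label{Kform}
\mathcal K(A)=\frac1{2\lambda^2}\Bigl[2(1+\lambda)^2\|B\|_F^2-\Var(\sigma^\T B\sigma)-2\sum_iB_{ii}^2\Bigr],
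\end{equation}
where $\sigma$ is a fresh example. Equation~(\ref{var}) gives $\mathcal K(A)=\sum_\mu(o_\mu\cdot Ao_\mu)^2+o(\|A\|_F^2)$. As an operator on matrices, extended by zero on antisymmetric ones, $\mathcal K$ is therefore within $o(1)$ of the rank-$P$ projector
\[
\mathcal P=\sum_\mu o_\mu^{\otimes4}.
\]

Fix a small tolerance $\delta'$. We \emph{accept} a unit vector $v$ if an estimate of $\mathcal K(vv^\T)$, accurate to $o(1)$, exceeds $1-\delta'$. An accepted vector has $\max_\mu(v\cdot o_\mu)^2\ge\sum_\mu(v\cdot o_\mu)^4\ge1-2\delta'$. Accepted vectors thus form well-separated clusters around the directions $\pm o_\mu$, and we keep one vector for each direction. It remains to produce candidates near all but $o(P)$ of the $o_\mu$.

\emph{Unlimited time.} Take as candidates a sufficiently fine net of the sphere, with $e^{O(P)}$ points. At each point, estimate the second and fourth moments of $Vv\cdot\sigma$ by the median of $\lceil\sqrt{PN}\rceil$ block averages. The block size diverges, and eighth moments are bounded by Lemma~\ref{single}. Each estimate is accurate to $o(1)$ except with probability $e^{-c\sqrt{PN}}$. A union bound shows that every direction is found.

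\emph{Polynomial time.} Suppose $M\ge N^\epsilon P^2$. Let $\hat{\mathcal K}$ be given by Eq.~(\ref{Kform}), with the empirical variance of the $M_2$ fresh examples. Put $y=V^\T\sigma$. The vector $yy^\T-\langle yy^\T\rangle$ has bounded covariance by Eq.~(\ref{var}). Lemma~\ref{single}(ii) gives $\||y|^2\|_p\le cp^2P$, so this vector can be truncated at squared norm $P^2N^{\epsilon/2}\le MN^{-\epsilon/2}$ with negligible effect. The matrix Bernstein inequality~\cite{Tropp}, applied to its empirical mean and second moment, gives
\begin{equation}\label{Khat}
\|\hat{\mathcal K}-\mathcal P\|=o(1)\quad\text{w.o.p.}
\end{equation}

We extract the directions by the method of Schramm and Steurer~\cite{SchS}, and include the short argument. The projector on the top $P$ eigenvectors of $\hat{\mathcal K}$ is within $o(\sqrt P)$ of $\mathcal P$ in Frobenius norm. Project it onto the convex set of symmetric four-tensors whose $P\times P^3$ unfolding has operator norm at most one. This is a semidefinite program, and the set contains $\mathcal P$. The result $\mathcal P'$ therefore satisfies $\|\mathcal P'-\mathcal P\|_F=o(\sqrt P)$.

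Consequently $\mathcal P'(o_\mu^{\otimes4})=1-o(1)$ for all but $o(P)$ indices $\mu$. For such an index, the matrix $\mathcal P'(o_\mu o_\mu^\T)$ has Frobenius norm at most one, and so equals $o_\mu o_\mu^\T+o(1)$. Let $g$ be a standard Gaussian $P\times P$ matrix, decomposed into independent parts as $g=g_\mu o_\mu o_\mu^\T+g^\perp$. Jensen's inequality, the unfolding bound and the bound for Gaussian matrix series~\cite{Tropp} give
\[
\E\|\mathcal P'(g^\perp)\|\le\E\|\mathcal P'(g)\|\le\sqrt{2\ln2P}.
\]
With probability at least $(2P)^{-c}$, we have both $g_\mu\ge100\sqrt{\ln2P}$ and $\|\mathcal P'(g^\perp)\|\le3\sqrt{\ln2P}$. The top eigenvector $v$ of $\mathcal P'(g)$ then satisfies $(v\cdot o_\mu)^2\ge0.9$. By Eq.~(\ref{Khat}), the top eigenvector of $\hat{\mathcal K}(vv^\T)$ is $\pm o_\mu+o(1)$, and it is accepted. Polynomially many independent trials find all these directions with probability tending to one.

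\subsection{Approximate message passing}

For each direction we run the iteration
\begin{equation}\label{amp}
\hat h^t=g_t(Ym^t-\mathsf b_t\hat h^{t-1}),\qquad m^{t+1}=f_t(Y^\T\hat h^t-\mathsf c_tm^t),
\end{equation}
with odd, strictly increasing Lipschitz functions applied entrywise. The choice $f_t=g_t=\tanh(\beta\,\cdot)$ gives the equations of Ref.~\cite{Huang}, here with deterministic reaction coefficients.

We use state evolution for matrices with independent entries~\cite{WZF}, in the following form. Replace $Y$ by $Y_\mu=W+\beta h_\mu(\xi^\mu)^\T/N$, where $h_\mu$ is a column of $H$. Start from $\hat h^{-1}=0$ and
\[
m^0=\rho\,\xi^\mu+\sqrt{\rho(1-\rho)}\,z,
\]
with an independent standard Gaussian vector $z$. For finitely many steps, the joint empirical laws of the entries converge in probability, together with their second moments. In the limit, the arguments of $g_t$ and $f_t$ are
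\begin{equation}\label{se}
\beta\,\E[m^t\xi]\,h+G_t\qquad\text{and}\qquad\alpha_1\beta\,\E[\hat h^th]\,\xi+G_t'.
\end{equation}
Here $G$ and $G'$ are centered Gaussian sequences, independent of the signs $h,\xi$ and of $m^0$, with covariances $\E[m^sm^t]$ and $\alpha_1\E[\hat h^s\hat h^t]$. The coefficients are $\mathsf b_t=\E f_{t-1}'$ and $\mathsf c_t=\alpha_1\E g_t'$. The rank-one term is handled as usual, by treating $\xi^\mu$ and $h_\mu$ as side information and replacing the scalar overlaps by their limits at each step.

\emph{The other features do not interfere.} Given $(X,H)$, the entries $\xi_i^\mu m_i^t$ of the iteration on $Y_\mu$ are exchangeable, because the law of $W$ is invariant under signed permutations. Conditionally also on their multiset, the mean of $\sum_{\nu\ne\mu}(\xi^\nu\cdot m^t)^2$ is at most
\[
\frac{|m^t|^2}N\Bigl[\sum_{\nu\ne\mu}(\xi^\nu\cdot\xi^\mu)^2+2PN\Bigr]=o(N)|m^t|^2 .
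\]
The same argument applies to $H$ and $\hat h^t$. By Eq.~(\ref{spike}), both $(Y-Y_\mu)m^t$ and $(Y-Y_\mu)^\T\hat h^t$ have norm $o(\sqrt N)$ in probability. By induction, Eq.~(\ref{se}) also describes the iteration on $Y$.

\emph{Removing the dependence on the true feature.} The vector $m^0$ is not available to the learner. As in Ref.~\cite{MV}, we insert a linear stage that is used only in the analysis. Put $\hat\rho=\beta^2\rho/(1+\beta^2\rho)$, and for $t<t_0$ use
\[
g_t(x)=\beta(1-\hat\rho)x,\qquad f_t(x)=\beta(1-\rho)x .
\]
Equation~(\ref{se}) preserves $\E[m^t\xi]=\E[(m^t)^2]=\rho$. Since $(1-\rho)(1-\hat\rho)\alpha_1\beta^4=1$, each step multiplies $\E[(m^{t+1}-m^t)^2]$ by $1/(\alpha_1\beta^4)<1$.

Write $\simeq$ for equality up to an error whose norm, divided by $\sqrt N$, vanishes in probability as $N\to\infty$ and then $t_0\to\infty$. At time $t_0$, Eq.~(\ref{amp}) gives
\[
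Ym\simeq(\beta+\beta^{-1})\hat h,\qquad Y^\T\hat h\simeq(\alpha_1\beta+\beta^{-1})m .
\]
Hence $Y^\T Ym\simeq\ell m$, and Lemma~\ref{pca} gives $m\simeq\Pi m$. The three numbers $|m|^2$, $m\cdot\xi^\mu$ and $|\Pi\xi^\mu|^2$ are all $\rho N+o(N)$. Therefore $m\simeq\Pi\xi^\mu\simeq\sqrt{\rho N}\,Vo_\mu$.

Continue for $t_1$ steps with $f_t=g_t=\tanh(\beta\,\cdot)$. The identity $\int Dz\tanh^2(s+\sqrt s\,z)=F(s)$ and Eq.~(\ref{se}) give $\E[m^t\xi]=\E[(m^t)^2]=q_t$, where
\[
q_{t+1}=F\bigl(\alpha_1\beta^2F(\beta^2q_t)\bigr),\qquad q_{t_0}=\rho .
\]
The squared error per synapse is $1-q_t$, and $q_t\to q(\alpha_1)$.

The learner runs only these last $t_1$ steps. For each kept vector $v$, it starts from $m=\sqrt{\rho N}\,Vv$ and $\hat h=Ym/(\beta+\beta^{-1})$, with first reaction coefficient $\beta(1-\rho)$. These steps are odd and Lipschitz in the initial state, and do not depend on $t_0$. Choose $\alpha_1$ and then $t_1$ so that the final $q_t$ exceeds $q(\alpha)-\delta/2$. Then take $\delta'$ small and $t_0$ large.

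For each $\mu$, the comparison above fails with probability $o(1)$, uniformly in $\mu$ by symmetry. By Markov's inequality it holds for all but $o(P)$ features, with probability tending to one. Fill any missing columns with zeros. All outputs lie in $[-1,1]^N$, so the exceptional features add only $o(1)$ to the error. This proves Theorem~\ref{thm1}(b) and (c). Part (a) is proved in Appendix~\ref{appD}.

\subsection{A low-degree learner above the threshold}

Regard $\hat{\mathcal K}$ as an operator on $N\times N$ matrices $A$, by taking $B=\Pi A\Pi$ in Eq.~(\ref{Kform}). It is a polynomial of bounded degree in $\Pi$ and the data. By the spectral gap in Lemma~\ref{pca}, a polynomial of degree $O(\ln N)$ in $Y^\T Y$ approximates $\Pi$ to within $N^{-10}$ w.o.p. Substitute it for $\Pi$. By Eq.~(\ref{Khat}), a second polynomial of degree $O(\ln N)$ approximates the top spectral projector of the resulting operator to the same accuracy.

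This gives a tensor $f=(f_{ijkl})$ of polynomials of degree $D=O(\ln^2N)$, with
\[
\Bigl\|f-\sum_\mu(Vo_\mu)^{\otimes4}\Bigr\|_F=o(\sqrt P)\quad\text{w.o.p.}
\]
The entries are always bounded by $\exp(O(\ln^3N))$, so the exceptional event is negligible in expectations. Thus $\E\|f\|_F^2=(1+o(1))P$ and
\[
\sum\E[f_{ijkl}T_{ijkl}]\ge(\rho^2-o(1))N^2\sqrt P .
\]
The sum may be restricted to distinct indices, because the other entries of $(T_{ijkl})$ have total mean square $O(N^3)$. By symmetry and the Cauchy--Schwarz inequality, the restricted sum is at most $\Corr_DN^2(\E\|f\|_F^2)^{1/2}$. Hence $\Corr_D\ge\rho^2-o(1)$, which proves Theorem~\ref{thm2}(b).

\section{Conclusion}
\label{conc}

The critical data size of the machine with one hidden neuron remains the statistical threshold up to $N^{1-\epsilon}$ hidden neurons. Its learning curve is attained in polynomial time up to about $\sqrt N$ hidden neurons. Beyond that point, the span of the features is still easy to estimate, but low-degree learners need about $P^2$ examples to tell the features apart, and that many suffice. This second threshold cannot be seen in calculations that send $N$ to infinity at fixed $P$.

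Some questions remain. We have not located the computational threshold within the factors $N^\epsilon$, nor proved that the error $1-q(\alpha)$ cannot be improved when $P$ grows. The lower bound covers extensive rank in the matrix model, but not $P$ proportional to $N$ in the RBM, where our control of the partition function no longer applies.

\appendix

\section{Derivation of the statistics of a single example}
\label{appA}

We prove Lemma~\ref{single}. Put $\gamma=N^{-\epsilon}$. Let $\mathcal E$ be the set of $X$ for which $\|X^\T X/N-I\|\le c\sqrt\gamma$ and every submatrix with at most $2\beta^2\sqrt\gamma N$ rows has squared norm at most $c\sqrt\gamma N\ln N$. The standard sub-Gaussian bound on singular values, with a union bound over row sets, shows that $X\in\mathcal E$ w.o.p.

On $\mathcal E$ we have $|\theta|^2\le2\beta^2P$, so at most $2\beta^2\sqrt\gamma N$ sites have $\theta_i^2>\sqrt\gamma$. Uniformly in $h$,
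\begin{equation}\label{rows}
\|X^\T\diag(\tau_i^2)X\|=o(N).
\end{equation}
This proves (i).

\emph{A Poincar\'e inequality.} The hidden marginal is proportional to $e^{\mathcal V(h)}$, where $\mathcal V=\sum_i\ln\cosh\theta_i$. Let $\partial_\mu$ denote half the difference between the values at $h_\mu=1$ and $h_\mu=-1$. For $\mu\ne\nu$, Taylor's formula gives
\[
J_{\mu\nu}:=\partial_\mu\partial_\nu\mathcal V=b^2[X^\T\diag(1-\tau_i^2)X]_{\mu\nu}-b^3(h_\mu w_\nu+w_\mu h_\nu)+O(1/N),
\]
where $w=X^\T\tanh''(\theta)$ has norm $O(\sqrt{NP})$. Also $J_{\mu\mu}=0$. The last two terms define matrices of norm $O(\gamma)$, so Eq.~(\ref{rows}) gives $\max_h\|J\|=o(1)$.

Anari, Jain, Koehler, Pham and Vuong~\cite{AJKPV} proved that Glauber dynamics on $P$ spins has spectral gap at least $c/P$ whenever $\max_h\|J\|$ is below an absolute constant. Therefore
\begin{equation}\label{poinc}
\Var g\le c\sum_\mu\langle(\partial_\mu g)^2\rangle .
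\end{equation}

For a vector-valued map $A(h)$, let $J_A$ be its matrix of discrete derivatives and $L_A=\max_h\|J_A\|$. The hidden marginal is even, so odd maps are centered. For odd $A$, Eq.~(\ref{poinc}) and the exponential concentration it implies~\cite{Ledoux} give
\begin{equation}\label{mom}
\|u\cdot A\|_p\le cpL_A|u| .
\end{equation}
For two odd maps, the discrete gradient of $A^\T BA'$ is
\[
J_A^\T BA'+J_{A'}^\T B^\T A-2\bigl(h_\nu[J_A^\T BJ_{A'}]_{\nu\nu}\bigr)_\nu .
\]
Equations~(\ref{poinc}) and~(\ref{mom}) then give
\begin{equation}\label{bil}
\Var(A^\T BA')\le cL_A^2L_{A'}^2\|B\|_F^2 .
\end{equation}

We use two odd maps with $L_A=o(1)$. The first is $\tau-\theta$. Its Jacobian is $-b\diag(\tau_i^2)X$ plus a matrix with entries $O(1/N)$, so Eq.~(\ref{rows}) applies. The second is the vector of conditional means $\phi_\mu=\tanh\partial_\mu\mathcal V$. Here $\partial_\nu\phi_\mu=(1-\phi_\mu^2)J_{\mu\nu}+O(J_{\mu\nu}^2)$, and the matrix $(J_{\mu\nu}^2)$ has row and column sums at most $\|J\|^2$.

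\emph{Proof of (ii).} Conditioning on all hidden neurons but one gives
\[
\langle hh^\T\rangle=\diag(1-\langle\phi_\mu^2\rangle)+\langle\phi h^\T\rangle=I+o(1).
\]
The other claims follow from Eq.~(\ref{mom}), together with Hoeffding's inequality for $u\cdot(\sigma-\tau)$ given $h$.

\emph{Proof of (iii).} Let $A$ be a symmetric matrix with zero diagonal, and put $g=h^\T Ah$. Splitting $g=(h-\phi)^\T Ah+\phi^\T Ah$ and conditioning as above,
\[
\Var g=2\sum_\mu\langle(1-\phi_\mu^2)(Ah)_\mu^2\rangle+\operatorname{Cov}(g,\phi^\T Ah)=(2+o(1))\|A\|_F^2,
\]
by Eqs.~(\ref{mom}) and~(\ref{bil}). Next let $B'$ be the off-diagonal part of $B$. Conditional independence of the visible neurons gives
\begin{align*}
\Var(\sigma^\T B\sigma)={}&2\sum_{i\ne j}B_{ij}^2\langle(1-\tau_i^2)(1-\tau_j^2)\rangle\\
&+4\sum_i\langle(1-\tau_i^2)(B'\tau)_i^2\rangle+\Var(\tau^\T B'\tau).
\end{align*}
Since $\|\tau_i\|_4=o(1)$, the factors $1-\tau_i^2$ may be replaced by one. By Eqs.~(\ref{mom}) and~(\ref{bil}), $\tau$ may then be replaced by $\theta$. Apply the formula for $\Var g$ to the off-diagonal part of $b^2X^\T B'X$. Finally, $b^2\|(B-B')X\|_F^2\le\beta^2\gamma$, so $B'$ may be replaced by $B$ in every term containing $X$. This gives Eq.~(\ref{var}).

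\section{Estimates on the partition function}
\label{appB}

We prove Lemma~\ref{Zlem}. Let $R_{aa'}=\sigma^a\cdot\sigma^{a'}/N$ and $R=\max_{a\ne a'}|R_{aa'}|$, with $R=0$ if $n\le1$. The inequalities $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$ give
\[
m(\Sigma)\le e^{n\beta^4/(12N)}\,2^{-n}\sum_{(z_a)}\exp\Bigl(\beta^2\sum_{a<a'}R_{aa'}z_az_{a'}\Bigr).
\]
The last exponent is centered and bounded by $\beta^2n^2R/2$. Hoeffding's lemma yields
\[
m(\Sigma)^P\le\exp\bigl(\beta^4n^4N^{-\epsilon}(NR^2+1)\bigr).
\]
For $n\le Q^3$ and regular $\Sigma$, this is $1+O(Q^{14}N^{-\epsilon})$. For every $\Sigma$ it is at most $2e^{NR^2/8}$. For uniform $\Sigma$ we have $\E e^{3NR_{12}^2/8}\le2$, so irregular $\Sigma$ have total weight at most $4n^2e^{-Q^2/4}\le e^{-Q}$. This proves the first two claims. Markov's inequality with $n=\lfloor Q^3\rfloor$ then gives $\PP(\ln Z>Q^{-2})\le2e^{-Q/2}$.

For the lower tail, let $\mathcal B$ be the set of $X\in\mathcal E$ with $\ln Z\ge-Q^{-2}/2$. Since $\E Z=1$ and $\Var Z\le N^{-\epsilon/2}$, we have $\PP(\mathcal B)\to1$. As a function of a real matrix $X$, $\ln Z$ is convex, with gradient $b\langle\sigma h^\T\rangle$. On $\mathcal E$, Lemma~\ref{single}(ii) bounds the squared Frobenius norm of this gradient by $cP/N$.

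The maximum of the tangent planes at the points of $\mathcal B$ is convex and $cN^{-\epsilon/2}$-Lipschitz. It lies below $\ln Z$ and equals it on $\mathcal B$, so its median is at least $-Q^{-2}/2$. Talagrand's inequality for convex Lipschitz functions~\cite{Ledoux} gives
\[
\PP(\ln Z<-Q^{-2})\le2\exp(-cN^\epsilon Q^{-4})\le2e^{-Q/2}.
\]

\section{Derivation of the spectrum of the data matrix}
\label{appC}

We prove Lemma~\ref{pca}, using the matrix concentration inequalities of Ref.~\cite{Tropp}. All statements hold w.o.p. Given $X$, the rows of $H$ are independent, with squared norm $P$ and covariance $I+o(1)$. Hence $H^\T H/M_1=I+o(1)$. This step only requires $M_1\ge cN$.

\emph{The coupling.} Take independent variables $\omega_{ai}$, uniform on $[-1,1]$. Realize the data as $\sigma_i^a={\rm sign}(\omega_{ai}+\tau_i^a)$, and put $\sqrt NW_{ai}={\rm sign}\,\omega_{ai}$. Given $(X,H)$, the variables $\sigma_i^a-\sqrt NW_{ai}-\tau_i^a$ are independent, centered and bounded. Their variances are at most $2|\tau_i^a|\le N^{-\epsilon/3}$, so their matrix has norm $o(\sqrt N)$. The rows $\tau^a-\theta^a$ are independent given $X$, with covariance $o(1)$ and squared norm $O(P)$. Their matrix also has norm $o(\sqrt N)$. This proves Eq.~(\ref{spike}).

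\emph{Isotropy.} Let $z_u\in\{\pm1\}^P$ run over the rows of $X$ and $H$. Their joint law is invariant under independent sign changes $s_u$ of the rows. Let $B$ be a matrix of bounded norm, independent of $(X,H)$. We claim that
\[
\Bigl\|\sum_{u\ne v}B_{uv}z_uz_v^\T\Bigr\|=o(N).
\]
Insert the random signs. By the decoupling inequality for tail probabilities~\cite{dlP}, it suffices to bound $\sum_us_uz_uw_u^\T$, where $w_u=\sum_{v\ne u}B_{uv}s_v'z_v$ and $s'$ is an independent copy of $s$. We have $\|\sum_uw_uw_u^\T\|=O(N)$, and Hoeffding's inequality gives $|w_u|^2\le PN^{\epsilon/4}$. The bound for Rademacher matrix series then gives a norm at most $N^{\epsilon/8}(PN^{1+\epsilon/4})^{1/2}=o(N)$. The diagonal sum $\sum_uB_{uu}(z_uz_u^\T-I)$ is also $o(N)$, by the Bernstein inequality applied to $X$ and then to $H$ given $X$.

\emph{Reduction to rank one.} For a fixed polynomial $p$, expand $X^\T p(Y^\T Y)X/N$ using Eq.~(\ref{spike}). Each term is a product of blocks $X^\T BX/N$, $H^\T BH/N$, $H^\T BX/N$ and their transposes, where $B$ is an alternating product of $W$ and $W^\T$. By isotropy, the first two kinds of block equal $(\Tr B/N)I+o(1)$, and the third is $o(1)$. The traces converge to Marchenko--Pastur moments, and $\|W\|\le1+\sqrt{\alpha_1}+o(1)$. Therefore
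\begin{equation}\label{specm}
X^\T p(Y^\T Y)X/N=\Bigl(\int p\,d\pi\Bigr)I+o(1),
\end{equation}
where $\pi$ is the limiting spectral measure of the spike in the rank-one model with Gaussian noise. For $\alpha_1\beta^4>1$, this measure has an atom of mass $\rho$ at $\ell$, and the rest of its mass lies in $[0,(1+\sqrt{\alpha_1})^2]$~\cite{BGN}.

Since $\|Y\|$ is bounded, Eq.~(\ref{specm}) extends to continuous $p$. Take $p(\ell)=1$, with $p$ supported near $\ell$. The left side then has rank $P$, so at least $P$ eigenvalues lie near $\ell$. By interlacing, the remaining eigenvalues are at most $\|W\|^2+o(1)$. Finally, take $p=1$ near $\ell$ and $p=0$ near the bulk. Then $p(Y^\T Y)=\Pi$, which completes the proof.

\section{Absence of learning below the critical data size}
\label{appD}

We prove Theorem~\ref{thm1}(a). Here $H$ contains all $M$ hidden states. Let $(X',H')$ be a sample from the posterior. The likelihood ratio of the data with respect to the uniform law is at least $e^{-\sqrt N}$, except with probability $e^{-\sqrt N}$. Restrict to this event, to $X,X'\in\mathcal E$, and to $\|H\|^2\le(1+o(1))M$.

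After summing over the data, the restricted law of $(X,H,X',H')$ has density at most $e^{\sqrt N}\prod_{a,i}(1+\tau_i^a\tau_i'^a)$ with respect to two independent copies of $(X,H)$. Lemma~\ref{single}(i) gives $|\tau-\theta|^2=o(P)$ and $\mathcal V(h)=\beta^2P/2+o(P)$, uniformly in $h$. With respect to uniform signs, the density is therefore at most
\[
\exp\bigl[b^2\Tr(X^\T X'H'^\T H)+o(NP)\bigr]\le\exp\Bigl[\frac{\beta^2\sqrt{M/N}}2\,\Omega+o(NP)\Bigr],
\]
where $\Omega=\|X^\T X'\|_F^2/N+\|H^\T H'\|_F^2/M$.

Fix $s$ with $\beta^2\sqrt\alpha<s<1$. Gaussian linearization and $\cosh x\le e^{x^2/2}$ bound the uniform average of $e^{s\Omega/2}$ over $(X',H')$ by $(1-s-o(1))^{-P^2}=e^{o(NP)}$. Hence $\Omega=o(NP)$ in probability. Since $\|X^\T X'\|_F^2\le\|X\|^2NP$ and $\|X\|^2\le2N$ w.o.p.,
\[
\E\bigl\|\E[XX^\T\,|\,{\rm data}]\bigr\|_F^2=\E\|X^\T X'\|_F^2=o(N^2P).
\]
As $\|\hat\Pi\|_F\le\sqrt P$, the Cauchy--Schwarz inequality gives $\E\Tr(\hat\Pi XX^\T)=o(NP)$.

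\end{document}
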